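# When Is Top-k Sufficient for Ranking by Scores?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-k learning to rank assumes that labeling the first k documents of each query is as good as ordering all of them. We show that this assumption is false for algorithms that rank by a scoring function, and we determine when and by how much it fails. For every k, there is a ranking problem of pairwise VC dimension at most two on which empirical risk minimization learns from top-(k+1) labels, while no scoring algorithm of any form learns even the first position from top-k labels. A pairwise majority vote does learn from the same labels. The obstruction is that such votes have cycles, and we prove that it is the only one. For lists of length at most n, the worst-case price of truncation is a factor Θ(log(n−k)) in sample size. We also determine the minimax rates of scoring algorithms at every label depth. They show that ranking by scores is itself suboptimal, even when the truth is a scoring function and full orders are observed.

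**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval models

**General Terms:** Algorithms, Theory

**Keywords:** Learning to Rank, Top-k, Scoring Function, Sample Complexity

## 1. INTRODUCTION

Most methods in learning to rank produce a scoring function. Each document of a query receives a number, and the documents are sorted by these numbers. Since complete orders are costly to collect, top-k learning to rank [16] trains on the order of the k best documents only.

Lan, Niu, Guo and Cheng [13] asked whether anything is lost in this way. They observed that test performance on benchmarks levels off at small k. They also argued that top-k losses bound 1−NDCG@k more tightly than full-order losses do, and concluded that top-k ground-truth is sufficient. That argument compares objectives at a fixed function, and they left a statistical comparison of the two settings to future work.

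In this paper, we compare the settings by the number N of training queries they need. Let d be the VC dimension of the pairwise comparisons within queries. Our results are as follows.

(1) **Top-k is not sufficient.** For each k there is a problem with d ≤ 2 that is learnable from top-(k+1) labels at rate O(log N/N). With top-k labels, every scoring algorithm has worst-case error 1 at the first position, for every N. The algorithm may output any real function of the features. The failure persists if several scoring functions select a bounded shortlist for an arbitrary reranker (Theorem 1 and Corollary 1).

(2) **The price is logarithmic.** On lists of length at most n and at fixed accuracy, truncation multiplies the sample size by O(log(n−k)) for every problem, and this is attained (Theorem 2).

(3) **Cycles are the only obstruction.** A scoring algorithm can learn the first k positions from top-k labels exactly when d is finite and near-unanimous pairwise votes can be rounded to scores (Theorem 3).

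(4) **Minimax rates.** In the worst case over problems, the best error of a scoring algorithm is of order min{1, (d/N) log(nN/d)} for N ≥ d, at every label depth. Voting achieves d/N. With noisy labels and long lists, the best excess NDCG risk is of order $2^{-k}+\sqrt{d\log n/N}$ (Theorems 4 and 5).

Section 2 gives the setting and earlier work, and Section 3 describes the algorithms being compared. Section 4 proves and discusses the results. Section 5 concludes.

## 2. BACKGROUNDS

### 2.1 Learning to Rank with Top-k Ground-Truth

Let $\mathcal X$ be a countable set of feature vectors, which we call documents. A query is represented by a *list*, that is, a finite nonempty sequence of documents. A scoring function $g:\mathcal X\to\mathbb R$ ranks a list by decreasing score, with ties going to the earlier entry.

A *ranking problem* consists of a family $\mathcal L$ of lists and a class $\mathcal F$ of scoring functions. We require $\mathcal L$ to be closed under nonempty subsequences, so any part of a candidate list is again a candidate list. The *pairwise dimension* $d$ is the VC dimension of the functions
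$$(x,x')\mapsto I_{\{f(x)\ge f(x')\}},\qquad f\in\mathcal F,$$
on the two-document lists of $\mathcal L$. We assume $d\ge1$.

A *top-k label* gives the first $k$ entries of the true ranking in order, or the whole ranking if the list is shorter. We call these entries the *leaders* and the others the *tail*. The label *reveals* the order of every pair that contains a leader. The full-order setting is $k=\infty$.

### 2.2 Earlier Work

Xia, Liu and Li [19] studied the consistency of top-k surrogate losses. Tewari and Chaudhuri [17] gave generalization bounds with little or no dependence on list length for norm-bounded linear scores and Lipschitz losses. Online ranking with top-k feedback [7, 20] is a different model, in which the learner sees the relevance of its own first k choices.

Ranking through a possibly cyclic preference function was studied in [8, 1]. Alon, Moran and Moran [2] recently used Condorcet cycles to prove query lower bounds for sorting from counterexamples.

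The closest lower bounds concern *proper* learners, which must output a member of the given class. Such learners can fail in multiclass learning [9] and in robust learning [15], and they can lose a logarithm in binary classification [6]. We borrow from [9, 15, 14] the device of hiding a target index in random subsets. Those lower bounds do not cover scoring algorithms, which may leave the class. Our constructions show that transitivity alone forces similar losses.

On the positive side, Montasser [14] and Hanneke and Shaeiri [11] proved that bagging learns VC classes robustly at the optimal rate. Lemma 1 below is their result in ranking language.

### 2.3 Standard Tools

Throughout, $c$ and $C$ denote positive absolute constants, and $M=\max\{1,N/d\}$. We use the following facts, in which $v\ge1$.

- **(V1)** A class of VC dimension at most $v$ has at most $(3+3u/v)^v$ patterns on $u$ points [10].
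- **(V2)** Suppose a class of error indicators has at most $H$ patterns on any $2N$ points. A member chosen to vanish on $N$ i.i.d. points has expected error at most $C\ln(2H)/N$ [4].
- **(V3)** In binary classification with VC dimension $v\ge2$, the minimax expected error is at least $c\min\{1,v/N\}$ without noise. The minimax excess error is at least $c\min\{1,\sqrt{v/N}\}$ with noise [10, Chapter 14].
- **(V4)** Given a family of sets of VC dimension at most $v$, a probability measure and $r\ge2$, there are $r$ points, with repetition allowed, such that each set of measure at most $1/r$ contains at most $Cv\ln r$ of them. This follows from the relative deviation inequality [5]. The dual of a class of finite VC dimension has finite VC dimension [3].
- **(V5)** A class of VC dimension at most $v$ has an $L_1$ cover of radius $\varepsilon\le1$ and size $(C/\varepsilon)^v$ under any probability measure [12].

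## 3. RANKING ALGORITHMS

### 3.1 Scoring Algorithms

A *scoring algorithm* is any rule, possibly randomized, that maps labeled lists to a function $g:\mathcal X\to\mathbb R$. There is no restriction on the form of $g$ or on computation. Ranking SVM, RankBoost, RankNet and ListMLE are scoring algorithms, whatever model they use.

A *consistent algorithm* returns any $f\in\mathcal F$ that agrees with all training labels. This is empirical risk minimization in the noise-free case.

### 3.2 Voting Algorithms

Let $T$ be a finite sequence of functions in $\mathcal F$, and let $0<\eta<1/2$. A top-k label $\sigma$ of a list is its *$\eta$-consensus* under $T$ if each pair revealed by $\sigma$ is ordered the other way by at most a fraction $\eta$ of $T$. A list has at most one $\eta$-consensus.

Given $N$ labeled lists, let $h_A\in\mathcal F$ be consistent with those indexed by $A\subseteq[N]$, chosen by a fixed rule that ignores their order. The *bag* is the sequence $(h_A)_{A\subseteq[N]}$.

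**LEMMA 1** (after [11, 14]). *Let the lists be i.i.d., with top-k labels given by some $f\in\mathcal F$. The probability that the true label of a new list is not its $\eta$-consensus under the bag is at most $Cd\ln(2/\eta)/(\eta N)$.*

PROOF. Fix $N+1$ labeled lists, and suppose that $q$ of them fail under the bag built from the others. Choose a witnessing pair in each of these $q$ lists. For a uniformly random $A\subseteq[N+1]$, let $Z$ count the witnesses misordered by $h_A$. Then $\mathbb EZ\ge\eta q/2$.

A given pattern with $z$ errors has probability at most $2^{-z}$, since $A$ must omit the corresponding lists. By Jensen's inequality and (V1),
$$2^{\eta q/2}\le\mathbb E\,2^Z\le(3+3q/d)^d.$$
Thus $q\le C(d/\eta)\ln(2/\eta)$, and exchangeability gives the claim. □

The *voting algorithm* decides each pair by a majority of the bag and sorts the list by number of wins. When the true label is the $1/3$-consensus, this recovers it exactly. The expected error is therefore $O(d/N)$, for every $k$ and every list length. The output is not a scoring function, because the number of wins depends on the rest of the list.

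## 4. THEORETICAL ANALYSIS

### 4.1 Problem Formalization

Lists are drawn i.i.d. from a distribution $P$ on $\mathcal L$. Until Section 4.2.5, they are labeled by a target $f\in\mathcal F$. Let $\mathrm{err}_m(g)$ be the probability that $g$ and $f$ differ somewhere in the first $m$ positions. For $m\le k$, define
$$\mathcal R_k^m(N)=\inf\ \sup_{P,f}\ \mathbb E\,\mathrm{err}_m(\hat g),$$
where the infimum is over scoring algorithms that receive $N$ lists with top-k labels.

These errors control NDCG with the position-based gains of [13, 16]. In a list of length $\nu\ge2$, true position $j$ has gain $G_j=2^{\nu-j}-1$. Predicted position $i$ has discount $D_i=1/\log_2(1+i)$ for $i\le m$, and $D_i=0$ otherwise. NDCG@m is the discounted sum of gains divided by its maximum. It is set to 1 when $\nu=1$.

Since $G_{j+1}\le G_j/2$, the maximum lies between $G_1$ and $2G_1$. Summation by parts shows that a wrong first entry loses at least $(D_1-D_2)(G_1-G_2)$. Hence
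$$\tfrac1{11}\,\mathrm{err}_1(g)\le\mathbb E\,[1-\mathrm{NDCG@}m]\le\mathrm{err}_m(g).\tag{1}$$
The noise-free rates below have lower bounds for $\mathrm{err}_1$ and upper bounds for $\mathrm{err}_m$, so they also hold for NDCG@m.

We will use one observation several times. Three cyclic intervals cut $\mathbb Z_r$ into at most six pieces. Therefore:

**(I)** A binary class indexed by $t\in\mathbb Z_r$ has VC dimension at most 2 if, at each point, the indices giving the value 1 form a cyclic interval. Empty and full intervals are allowed. On $b$ disjoint blocks with separate indices, the dimension is at most $2b$.

### 4.2 Theoretical Results

#### 4.2.1 Top-k versus Top-(k+1): A Separation

We first record how a target index is hidden.

**LEMMA 2.** *Let $t$ be uniform on $r$ indices. Given $t$, let $B_1,\dots,B_u$ be independent sets, each containing $t$ and containing every other index independently with probability $\beta$. Let $U=\bigcap_iB_i$, which is the whole index set if $u=0$. Given the sets, $t$ is uniform on $U$. Moreover, $\mathbb E[1/|U|]\le1/(r\beta^u)$.*

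PROOF. The likelihood of the sets is the same for all $t\in U$ and is zero elsewhere. Also $|U|-1$ is binomial with parameters $r-1$ and $\pi=\beta^u$, so $\mathbb E[1/|U|]=(1-(1-\pi)^r)/(r\pi)$. □

**The grid problem.** Fix $k\ge1$ and $r\ge4$, and let $V=[r^2]^{\mathbb Z_r}$. The documents are the pairs $(a,i)\in V\times[k]$. For $t\in\mathbb Z_r$, the function $f_t$ ranks them lexicographically by
$$a_t,\ a_{t+1},\ \dots,\ a_{t-1},\ i,$$
with larger values first. So all the functions agree that each attribute is good, and they differ only in priorities.

For $y\in V$, its *rivals of color* $j\in\mathbb Z_r$ are the points that trade attribute $j-1$ for attribute $j$:
$$A_j(y)=\{z\in V:\ z_{j-1}<y_{j-1},\ \ z_j>y_j,\ \ z_l=y_l\text{ for all other }l\}.$$
Let $A(y)=\bigcup_jA_j(y)$. The *master list* of $y$ consists of the documents $(z,k)$ for $z\in A(y)$, followed by the $k$ *copies* $(y,1),\dots,(y,k)$. Its length is at most $k+r^5$. The family $\mathcal L$ consists of the nonempty subsequences of master lists.

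Write $\lambda_t(j)=(t-j)\bmod r\in\{0,\dots,r-1\}$.

**LEMMA 3.** *Under $f_t$, the following hold.*

*(1) A rival of color $j$ is below all copies of $y$ if $j\ne t$, and above them if $j=t$.*

*(2) If $\lambda_t(j)<\lambda_t(j')$, every rival of color $j$ is above every rival of color $j'$.*

*(3) The order within color $j$ is the same for all $t\ne j$.*

PROOF. Number the steps of the lexicographic comparison from 0. Attribute $j-1$ is read at step $r-1-\lambda_t(j)$. If $j\ne t$, attribute $j$ is read at the next step. A rival of color $j$ then first differs from $y$ at step $r-1-\lambda_t(j)$, where it is smaller. If $j=t$, the rival is larger at step 0. This proves (1) and (3).

For (2), the case $j=t$ follows from (1). Otherwise the rival of color $j'$ falls below $y$ at a step up to which the rival of color $j$ still agrees with $y$. □

The next lemma says that no scoring function puts many points above all their rivals.

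**LEMMA 4.** *Let $g:V\to\mathbb R$ and $W\subseteq V$. If $g(y)>g(z)$ whenever $y,z\in W$ and $z\in A(y)$, then $|W|\le|V|/r$.*

PROOF. The grid has $|V|/r$ axis-parallel lines. If $W$ is larger than this, some $a\in W$ is not the highest point of $W$ on any of its $r$ lines. For each $j$, choose $v^j\in W$ that exceeds $a$ in attribute $j$ and agrees with $a$ elsewhere. Then $v^j\in A_j(v^{j-1})$ for every $j\in\mathbb Z_r$. Hence
$$g(v^0)>g(v^1)>\dots>g(v^{r-1})>g(v^0),$$
which is impossible. □

**THEOREM 1.** *For all integers $k,b\ge1$ and $r\ge4$, there is a ranking problem with $d\le2b$ and lists of length at most $k+r^5$ that has the following properties.*

*(1) For every $\kappa\ge k+1$, including $\kappa=\infty$, every consistent algorithm with top-$\kappa$ labels satisfies, for all $P$ and $f$,*
$$\mathbb E\,\mathrm{err}_\kappa\le C\,\frac bN\ln\Big(2+\frac Nb\Big).$$

*(2) $\mathcal R_k^1(N)\ge1/4$ whenever $N\le b\ln(r/4)$.*

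PROOF. Take $b$ disjoint blocks, each a grid problem with its own index $t_i$. Each list lies within one block. By Lemma 3, the indices that give a specified order to a two-document list form a cyclic interval. So $d\le2b$ by (I).

First, we prove (1). Fix a list. If it has no rivals, its ranking does not depend on $t$. Otherwise, let $j$ be the color present in it that minimizes $\lambda_t(j)$. Let $j^+$ be the next color present in cyclic order, with $j^+=j+r$ if there is only one. Then $t\in[j,j^+)$.

There are at most $k$ copies of $y$, so the top-$\kappa$ label contains the highest rival. By Lemma 3(2) that rival has color $j$, so the label determines $[j,j^+)$. By Lemma 3, all indices in $(j,j^+)$ give the same full ranking. The indices that produce the same label as $t$ therefore form one of the sets $\{j\}$, $(j,j^+)$ and $[j,j^+)$.

Thus, for a fixed target, the indices that err on a given list form a cyclic interval. By (I), the error indicators have VC dimension at most $2b$. Now apply (V1) and (V2).

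Second, we prove (2). Draw $t_1,\dots,t_b$ independently and uniformly. To generate a query, draw a uniform block $i$, a uniform $y\in V$, and a set $B\ni t_i$ as in Lemma 2 with $\beta=1/2$. Delete from the master list of $y$ all rivals whose color is in $B$. By Lemma 3(1), the top-k label is $(y,k),\dots,(y,1)$. The training data are therefore a function of the triples $(i,y,B)$, and we condition on these triples.

Fix a block $i$ and the output $g$, and write $g(y)$ for $g(y,k)$. By Lemma 4, all but a fraction $1/r$ of the points $y$ have a rival $z$ with $g(z)\ge g(y)$. Let $j(y)$ be the color of one such rival. On a test query, $g$ has the wrong first entry whenever $j(y)\notin B$. By Lemma 2, this has conditional probability at least $(1-1/|U|)/2$, where $U$ is the intersection of the training sets in block $i$.

If $u$ training queries fall in that block, then $\mathbb E\,2^u=(1+1/b)^N\le r/4$. So $\mathbb E[1/|U|]\le1/4$, and the expected error is at least $\frac34\cdot\frac34\cdot\frac12>\frac14$. Some fixed target does at least as badly as this average. □

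For unbounded lists, the gap becomes one between learnable and unlearnable. It also covers retrieval pipelines. A *$(J,K)$-pipeline* learns $J$ scoring functions, keeps the first $K$ entries under each, and chooses its top document from this shortlist by any rule. A scoring algorithm is the case $J=K=1$.

**COROLLARY 1.** *For every $k$ there is a problem with $d\le2$ that has the following properties.*

*(1) Every consistent algorithm with top-$\kappa$ labels, $\kappa\ge k+1$, has $\mathbb E\,\mathrm{err}_\kappa\le C\ln(2N)/N$.*

*(2) For all $J,K,N$, every $(J,K)$-pipeline trained on $N$ top-k labels has $\sup_{P,f}\mathbb E\,\mathrm{err}_1=1$.*

*There is also a single problem with $d\le2$ for which (1) holds with full-order labels and (2) holds for every finite $k$.*

PROOF. Take the disjoint union of the one-block grid problems over all $r$. For the last statement, take it over all $r$ and $k$. A member of $\mathcal F$ acts as some $f_t$ on one component and as $f_0$ on all the others.

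No member departs from $f_0$ on two components, so $d\le2$. For the same reason, a set shattered by the error indicators meets at most one component besides that of the target. Their VC dimension is thus at most 4, and (1) follows as before.

For (2), work in component $r$. Call $y$ *safe* for $g$ if fewer than $K$ rivals have $g(z)\ge g(y)$. Join each safe point to those of these rivals that are safe. This graph has average degree at most $2K-2$, so by Turán's theorem it has an independent set containing a fraction at least $1/(2K)$ of its vertices. Lemma 4 applies to that set. Hence at most a fraction $2K/r$ of $V$ is safe.

Use the distribution of Theorem 1 with a general $\beta$. If $y$ is safe for none of the $J$ functions, choose $K$ such rivals for each function. When none of their colors is in $B$, the best document is missing from the shortlist. By Lemma 2, the expected error is at least
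$$1-JK\Big(\frac2r+\beta+\frac1{r\beta^N}\Big).$$
Let $r\to\infty$ and then $\beta\to0$. □

#### 4.2.2 The Price of Truncation

No problem has a larger gap than the one in Theorem 1.

**THEOREM 2.** *For every problem with lists of length at most $n$, and all $m\le k\le n-2$,*
$$\mathcal R_k^m(2N)\le2\,\mathcal R_\infty^m(N)+C\,\frac{\ln((n-k)M)}{M}.$$

PROOF. Fix a full-order scoring algorithm and its random seed. On the first $N$ lists, enumerate all completions of the top-k labels that are induced by members of $\mathcal F$. A completion is determined by at most $N(n-k)^2$ tail pairs. By (V1), the number of completions is
$$H\le\big(3+3N(n-k)^2/d\big)^d.$$
Run the algorithm on each completion. Among the outputs, select $\hat g$ with the least empirical error $\widehat{\mathrm{err}}_m$ on the other $N$ lists. This error is observable because $m\le k$.

Condition on the first half, and put $a=1-1/e$. Each candidate $g$ satisfies $\mathbb E\exp\{N(a\,\mathrm{err}_m(g)-\widehat{\mathrm{err}}_m(g))\}\le1$. Summing over candidates and using Jensen's inequality gives
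$$a\,\mathbb E\,\mathrm{err}_m(\hat g)\le\mathbb E\,\widehat{\mathrm{err}}_m(\hat g)+\frac{\ln H}N\le\min_g\mathrm{err}_m(g)+\frac{\ln H}N.$$
One candidate was trained on the true completion, and $1/a<2$. This proves the bound for $N\ge d$. For $N<d$ it is trivial. □

Fix $m$ and a small accuracy $\varepsilon$, and let $N_k(\varepsilon)$ be the least $N\ge1$ with $\mathcal R_k^m(N)\le\varepsilon$. Theorem 2 gives
$$N_k(3\varepsilon)\le2N_\infty(\varepsilon)+C\,\frac d\varepsilon\ln\frac{n-k}\varepsilon.$$
Applying (V3) to two-document lists gives $N_\infty(\varepsilon)\ge cd$. Theorem 1 with $r=\lfloor(n-k)^{1/5}\rfloor$ supplies a matching example. So the largest value of $N_k(3\varepsilon)/N_\infty(\varepsilon)$ over all problems is $\Theta(\log(n-k))$ as $n-k\to\infty$, with constants depending only on $\varepsilon$.

#### 4.2.3 When Top-k Is Sufficient

Call a problem *$k$-roundable* if for every $\varepsilon>0$ there is an $\eta>0$ with the following property. For every finite sequence $T$ in $\mathcal F$, and every finitely supported distribution on lists of $\mathcal L$ that have a top-k $\eta$-consensus under $T$, some scoring function reproduces the consensus with probability at least $1-\varepsilon$.

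This condition involves no learning. It says that the cycles of a near-unanimous vote can be broken by giving up few lists.

**THEOREM 3.** *Let $k$ be finite. Then $\mathcal R_k^k(N)\to0$ if and only if $d<\infty$ and the problem is $k$-roundable.*

PROOF. First, suppose both conditions hold. Fix $\varepsilon$, its $\eta$, and a sequence $T$. For any finite set of lists with a consensus, the minimax theorem gives a random scoring function that reproduces each consensus with probability at least $1-\varepsilon$.

The total preorders on the countable set $\mathcal X$ form a compact space, and each is induced by a scoring function. Success on a given list is a clopen event. By weak compactness, a single random scoring function works for all lists with a consensus. Let the algorithm draw this function for its bag $T$. By Lemma 1, its expected error is at most $\varepsilon+Cd\ln(2/\eta)/(\eta N)$. Hence $\mathcal R_k^k(N)\to0$.

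Second, suppose $\mathcal R_k^k(N)\to0$. Then $d<\infty$, by (V3) on two-document lists. Fix an algorithm and an $N$ with worst-case expected error at most $\varepsilon/2$.

For each ordered pair, consider the set of functions that dissent from that order. These sets have a finite VC dimension $v$, by (V4). Put $K=\lceil Cv\ln r\rceil$ and $\beta=1/(4kK)$. Choose $r\ge3$ so large that $kK/(r\beta^N)\le1/4$, and set $\eta=1/r$.

Take any $T$ and any finitely supported distribution on lists with an $\eta$-consensus. Let $\alpha$ be the least probability with which a scoring function misses the consensus. By (V4), there are $f_1,\dots,f_r$ in $T$ such that at most $K$ of them dissent on any pair revealed by a consensus.

Choose the target $f_t$ uniformly among these. To generate a query, draw a list $S$ with consensus $\sigma$, and independently draw $B\ni t$ as in Lemma 2. Form a sublist $S_B$ as follows.

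1. If every $f_j$ with $j\in B$ orders the leaders as $\sigma$ does, keep the leaders and those tail entries that every such $f_j$ puts below the last leader.
2. Otherwise, keep only the first leader.

Since $t\in B$, the true label of $S_B$ is $\sigma$ in the first case, and it is trivial in the second. So the labeled query is a function of $(S,B)$, and Lemma 2 applies.

If the output $g$ misses the consensus on $S$, it misorders a revealed pair. Consider the indices that dissent on consecutive leaders. If the misordered pair contains a tail entry, add the indices that put this entry above the last leader. There are at most $kK$ indices in total. If $B$ avoids them, then $g$ errs on $S_B$. Given the training draws and $S$, this has probability at least $1-kK(\beta+1/|U|)$. Therefore
$$\frac\varepsilon2\ge\alpha\Big(1-kK\beta-\frac{kK}{r\beta^N}\Big)\ge\frac\alpha2,$$
and $\alpha\le\varepsilon$ as required. □

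#### 4.2.4 The Minimax Rate of Scoring Algorithms

We now show that on some problems even full orders do not remove the logarithm. Here all lists of length at most $n$ are allowed.

**The tower problem.** We use a lexicographic power of a directed cycle. Let $1\le L\le r/2$. The documents are the words $y\in\mathbb Z_r^L$, and $f_t$ ranks them lexicographically by the values $(y_l-t)\bmod r$, larger values first. We take $b$ blocks with separate indices and rank the blocks in a fixed order. A comparison within a block depends only on the first differing digit, so $d\le2b$ by (I).

A *random rival of $y$ at level $l$* agrees with $y$ before digit $l$, has digit $y_l-1$ there, and has uniform digits afterwards. Under $f_t$ it is below $y$ exactly when $y_l\ne t$.

Draw $s$ independent rivals at each level. For a scoring function $g$ on a block, let $e_g(y)$ be the probability that some rival scores at least $g(y)$. Let $\bar e_g$ be its mean over uniform $y$. Put
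$$x=L/r,\qquad p=(1-1/r)^L,\qquad q=1-p.$$
Then $p\ge1/2$ and $3x/4\le q\le x$.

**LEMMA 5.** *Every $g$ satisfies $\bar e_g\ge q-2^{-s}x$.*

PROOF. Let $\theta=1-2^{-s}$. We show by induction on $L$ that $y$ beats all its rivals with probability at most $(1-\theta/r)^L$. This is at most $p+2^{-s}x$, which gives the lemma. The case $L=0$ is trivial.

Put $w=(1-\theta/r)^{L-1}\ge1/2$. Let $\mu_j$ be the law of $g(y)$ given $y_1=j$. Let $\rho_j\le\mu_j$ be the part of this law on which $y$ beats its rivals at levels $2,\dots,L$. Its mass is at most $w$ by induction. Enlarge $\rho_j$ within $\mu_j$ to mass exactly $w$.

A first-level rival has score law $\mu_{j-1}\ge\rho_{j-1}$. So the success probability is at most
$$\frac1r\sum_j\int\big(1-\rho_{j-1}[v,\infty)\big)^s\,d\rho_j(v).$$
By convexity and $(1-w)^s\le1-\theta$, we have $(1-u)^s\le1-\theta u/w$ for $0\le u\le w$. With independent $Z_j\sim\rho_j/w$, the expression above is therefore at most
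$$w-\frac{\theta w}r\sum_{j\in\mathbb Z_r}\Pr(Z_{j-1}\ge Z_j).$$
Real numbers cannot increase all the way round a cycle, so the sum is at least 1. This is the elementary bound for nontransitive dice; see [18]. The induction is complete. □

Let $\psi_t(y)=I_{\{\text{no digit of }y\text{ equals }t\}}-p$, and write $\langle\cdot,\cdot\rangle$ for the inner product under uniform $y$. Fix $0<\gamma\le1/p$, and draw $t_1,\dots,t_b$ independently and uniformly.

To generate a query, choose a uniform block $i$, draw $y$ with density $1+\gamma\psi_{t_i}$, and list its random rivals, level by level, followed by $y$. In block $i$, the probability that $g$ does not put $y$ first is
$$\bar e_g+\gamma\langle e_g,\psi_{t_i}\rangle.\tag{2}$$

**LEMMA 6.** *Suppose the labels are generated from the lists by a rule that does not depend on the indices, and that*
$$N\gamma^2pq/b\le\ln(r/256).\tag{3}$$
*Then, for each block $i$, the output $g$ of any scoring algorithm satisfies $|\langle e_g,\psi_{t_i}\rangle|\le\sqrt{q\bar e_g}/8$ with probability at least $1/2$.*

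PROOF. The Gram matrix of the $\psi_t$ has diagonal entries $pq$ and off-diagonal entries $\omega=(1-2/r)^L-p^2\le0$. Its eigenvalues are $pq-\omega$ and $pq+(r-1)\omega$. The latter is nonnegative, so both are at most $pqr/(r-1)\le q$. Hence
$$\sum_t\langle e_g,\psi_t\rangle^2\le q\langle e_g,e_g\rangle\le q\bar e_g.$$
For each $g$, the claimed inequality thus fails for at most 64 indices.

Consider a reference experiment in which $y$ is uniform in block $i$. There, $t_i$ is independent of $g$, so failure has probability at most $64/r$. The likelihood ratio of the real experiment has second moment $(1+\gamma^2pq/b)^N\le r/256$. By the Cauchy–Schwarz inequality, the real probability of failure is at most $1/2$. □

**THEOREM 4.** *Let $d,n\ge2$ and $1\le m\le k\le\infty$. The supremum of $\mathcal R_k^m(N)$ over problems with pairwise dimension at most $d$ and list length at most $n$ is, up to absolute constant factors,*
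$$\Phi=\min\Big\{1,\ \frac{\ln(nM)}M\Big\}.$$
*Every consistent top-k algorithm attains this rate. The lower bound holds on a problem in which all lists of length at most $n$ are allowed.*

PROOF. Any $2N$ lists contain at most $Nn^2$ pairs, so the upper bound follows from (V1) and (V2).

For the lower bound, take the tower problem with
$$b=\lfloor d/2\rfloor,\quad L=n-1,\quad r=\lceil512L/\Phi\rceil,\quad s=1,\quad\gamma=1/p.$$
Then $y$ is uniform among the words that avoid $t_i$. If $z^l$ is its rival at level $l$, the true ranking is always $y,z^L,\dots,z^1$. So even the full-order label does not depend on the indices.

We have $N/b\le3M$ and $\Phi/1024\le x\le\Phi/512$. Also $r/256\ge nM/\ln(nM)\ge\sqrt{nM}$. Thus
$$N\gamma^2pq/b\le6Mx\le\tfrac12\ln(nM)\le\ln(r/256),$$
which is (3).

Lemma 5 gives $\bar e_g\ge x/4\ge q/4$, so $\sqrt{q\bar e_g}\le2\bar e_g$. Since $\gamma\le2$, the error (2) is at least $\bar e_g/2\ge x/8$ on the event of Lemma 6. The expected value of $\mathrm{err}_1$ is therefore at least $x/16\ge c\,\Phi$. □

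#### 4.2.5 Noisy Labels

Now let each list and its full ranking have an arbitrary joint distribution. As in the experiments of [13], training uses top-k labels, while NDCG@m is computed from the full ranking. Here $m$ may exceed $k$.

The *excess risk* is the best expected NDCG@m in $\mathcal F$ minus that of the output. Let $\mathcal E_k$ be the minimax expected excess risk of scoring algorithms, maximized over problems with pairwise dimension at most $d$ and list length at most $n$.

**THEOREM 5.** *Let $d,n\ge2$ and $m\ln(2N)\le\sqrt n$. Up to absolute constant factors, $\mathcal E_k$ equals*
$$2^{-k}I_{\{k\le n-2\}}+\min\Big\{1,\sqrt{\frac{d\ln n}N}\Big\}.$$

PROOF. First, we prove the upper bound. Set the gains $G_j$ with $j>k$ to zero in the numerator of NDCG. This truncated measure is observable. It is below NDCG by at most $\sum_{j>k}G_j/G_1\le2^{1-k}$, and it equals NDCG if $k\ge n-1$. Maximize its empirical mean over $\mathcal F$.

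Choose a training list uniformly and then a pair in it uniformly, ignoring lists of length one. Two functions that disagree on this pair with probability at most $\varepsilon^2/n^2$ rank at most a fraction $\varepsilon^2$ of the lists differently. By (V5), the truncated measure has an empirical $L_2$ cover of radius $\varepsilon$ and size $(Cn^2/\varepsilon^2)^d$. Dudley's entropy integral [5] bounds the expected uniform deviation by $C\sqrt{d\ln n/N}$.

Second, we show that the term $2^{-k}$ is necessary when $k\le n-2$. Use one list with documents $a,a',z_1,\dots,z_k$.

- With probability $0.9$, the ranking is $a,a'$ in random order, followed by $z_1,\dots,z_k$.
- With probability $0.1$, it is $z_1,\dots,z_k$, followed by $a,a'$ in a fixed hidden order.

The top-k label does not depend on the hidden order. The expected gains of $a$ and $a'$ are at least $0.45\,G_1$ and differ by $0.1$. Those of the $z_j$ decrease with $j$ and are at most $0.325\,G_1$. Let $\mathcal F$ contain the two possible optimal rankings. For one hidden order, the algorithm has a suboptimal first entry with probability at least $1/2$. It then loses at least $0.1(D_1-D_2)/(2G_1)\ge c\,2^{-k}$.

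Third, we show that the other term is necessary even with full orders. For bounded $n$, apply (V3) to two-document lists. For large $n$, take the tower problem with $b=\lfloor d/2\rfloor$ and
$$L=\lfloor n^{1/4}\rfloor,\quad r=2L,\quad\gamma=\tfrac12\min\{1,\sqrt{\ln n/M}\},\quad s=\lceil\log_2(20/\gamma)\rceil.$$
Repeat each rival $m$ times. Since $s\le10\ln(2N)$, the list has length $1+Lsm\le n$. The label puts $y$ first and the other entries in uniformly random order. Condition (3) holds for large $n$, because its left side is at most $\frac3{16}\ln n$.

If $g$ does not put $y$ first, then at least $m$ entries precede $y$. Given the list, the expected NDCG@m is therefore an affine function of the indicator that $y$ is first. Its slope is at least $(G_1-G_2)/(2G_1)\ge1/4$. So it suffices to compare the probabilities of not putting $y$ first.

For $f_t$ this probability is $q(1-\gamma p)$, which is at most $q-\gamma/5$ because $3/8\le q\le1/2$. Lemma 5 gives $\bar e_g\ge q-\gamma/40$. The density of $y$ is at least $1-\gamma p$, so the excess probability of any $g$ is at least $-\gamma/40$.

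On the event of Lemma 6 we have $|\langle e_g,\psi_{t_i}\rangle|\le1/10$. By (2), the excess is then at least $\gamma/10-\gamma/40$. Its expectation is thus at least $\gamma/20-\gamma/40=\gamma/40$, which completes the proof. □

### 4.3 Results Analysis

The noise-free results are summarized below.

| | Scores, top-k | Scores, full order | Voting, top-k |
|---|---|---|---|
| Queries for fixed accuracy, grid problem | $\Theta(b\log(n-k))$ | $O(b)$ | $O(b)$ |
| Error on the worst problem | $\Theta(\Phi)$ | $\Theta(\Phi)$ | $\Theta(1/M)$ |

(1) Problem by problem, top-k is not sufficient for scoring algorithms. A tighter surrogate bound does not imply better learning, and one extra labeled position can decide learnability. The cause is the form of the output, since Lemma 1 recovers the first k positions from the same labels.

(2) In the worst case over noise-free problems, top-k is sufficient. By Theorem 4, fitting top-k labels is minimax optimal among all scoring algorithms, including those that see full orders. With noise, Theorem 5 shows that a depth $k\le n-2$ matches full orders up to constants exactly when
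$$k\ge\tfrac12\log_2\frac N{d\ln n}-O(1).$$
This agrees qualitatively with the early plateau reported in [13].

(3) Ranking by scores has a statistical cost of its own. Already for $n=2$, no scoring algorithm attains the optimal classification rate $d/N$ on all problems. For long lists, the ratio to the voting rate grows as $\log(nN/d)$ until the error saturates.

These lower bounds are worst-case constructions. They use documents whose features do not identify the list in which they occur, and constant error requires lists exponentially long in $N/d$. They do not contradict the benchmark experiments of [13].

## 5. CONCLUSION

This paper studies whether top-k ground-truth can replace full orders when the ranker is a scoring function.

(1) In general it cannot, at any finite depth. For finite pairwise dimension, learning the first k positions fails exactly when near-unanimous votes cannot be rounded to scores. On bounded lists, the worst-case price is Θ(log(n−k)).

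(2) In the minimax sense it can, at every depth without noise and at logarithmic depth with noise. Without noise, both settings pay a logarithmic factor that pairwise voting avoids.

Two questions remain. The separation in Theorem 1 uses a prescribed family of lists, and we do not know whether it can occur when every list is allowed. We also do not know whether the condition $m\ln(2N)\le\sqrt n$ in Theorem 5 can be removed.
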